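# Distance Estimation from Conditional Samples: Exact Hard Labels and Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The total variation distance between two distributions determines how well any classifier can tell them apart. On a domain of size $N$, estimating it takes almost linearly many i.i.d. samples. Conditional sampling removes nearly all of this dependence, but the cost of reaching accuracy $\varepsilon$ has remained open. In particular, Narayanan (2021) asked whether his $\tilde O(\varepsilon^{-4})$ bound for the distance to a known distribution can be improved to $\tilde O(\varepsilon^{-2})$. We answer this question and determine the query complexity up to constant factors. **(i) Estimation.** We treat the distance as a Bayes-optimal balanced error rate, which is an expectation of a function of the soft label. We show that conditional queries can generate hard labels whose mean is exactly this soft label. This yields an estimator with $O(\varepsilon^{-2}\log(1/\varepsilon))$ queries when one distribution is known, and $O(\varepsilon^{-2}(\log(1/\varepsilon)+\log\log N))$ queries when neither is. **(ii) Lower bounds.** We prove that both bounds are optimal for all sufficiently small $\varepsilon$ and all $N\ge 1/\varepsilon$.

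## 1 Introduction

Many tasks in machine learning compare two distributions: a generative model with its target, a sampler with its specification, or one class with another. For distributions $p,q$ on $[N]=\{1,\dots,N\}$, the standard measure is the total variation distance $\mathrm{TV}(p,q)=\frac12\sum_x|p(x)-q(x)|$. Even at constant accuracy, estimating it requires order $N/\log N$ independent samples (Valiant and Valiant, 2011), which is prohibitive on large domains.

We work in the *conditional sampling model* of Canonne, Ron and Servedio (2015) and Chakraborty, Fischer, Goldhirsh and Matsliah (2016). A query to $p$ is an adaptively chosen set $S\subseteq[N]$, and the answer is a fresh sample from $p(\cdot\mid S)$. The choice $S=[N]$ gives an ordinary sample. Our algorithms never query a set of probability zero and our hard instances have full support, so no convention about such sets is needed.

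The goal is to estimate $\mathrm{TV}(p,q)$ within $\pm\varepsilon$ with probability at least $2/3$. We write $Q_1(N,\varepsilon)$ for the optimal worst-case number of queries when $q$ is given explicitly, a problem also called *tolerant identity testing*. We write $Q_2(N,\varepsilon)$ for the same quantity when both distributions are accessible only through queries.

Deciding whether $p=q$ or $\mathrm{TV}(p,q)\ge\varepsilon$ has been studied extensively in this model. It takes $\tilde\Theta(\varepsilon^{-2})$ queries when $q$ is known (Canonne et al., 2015; Falahatgar et al., 2015). When $q$ is unknown and $\varepsilon$ is constant, it takes $\tilde\Theta(\log\log N)$ queries (Falahatgar et al., 2015; Acharya, Canonne and Kamath, 2018; Chakraborty, Chakraborty and Kumar, 2024). Kamath (2026) treats non-adaptive queries.

Estimating the distance is less well understood. Narayanan (2021) obtained $\tilde O(\varepsilon^{-2})$ queries for uniform $q$ and $\tilde O(\varepsilon^{-4})$ for a general known $q$. He left open whether $\tilde O(\varepsilon^{-2})$ is possible in general. For two unknown distributions, Adar, Fischer and Levi (2025) obtained $O(\varepsilon^{-2}\log\log N+\varepsilon^{-7})\cdot\mathrm{polylog}(1/\varepsilon)$. To our knowledge, the only earlier lower bounds are those inherited from testing: $\Omega(\varepsilon^{-2})$ for both problems, and $\tilde\Omega(\log\log N)$ for the second.

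Our starting point is the work of Ushio, Ishida and Sugiyama (2026). Extending Ishida et al. (2023), they express the optimal balanced error rate (BER) as an expectation of a function of the class posterior, or *soft label*. An estimator then needs no information about an instance other than its soft label.

Take $p$ and $q$ as the class-conditional distributions of two equally likely classes. The soft label is $\eta(x)=p(x)/(p(x)+q(x))$, and their min formula becomes the classical identity
$$
2\,\mathrm{BER}^*=2\,\mathbb E\big[\min\{\eta(x),1-\eta(x)\}\big]=\sum_x\min\{p(x),q(x)\}=1-\mathrm{TV}(p,q). \tag{1}
$$
With exact soft labels, $O(\varepsilon^{-2})$ instances suffice; see also Canonne and Rubinfeld (2014). Conditional queries do not reveal soft labels. We show that they can supply *hard labels*, that is, independent $\mathrm{Bernoulli}(\eta(x))$ variables.

**Our contribution.** We determine both query complexities.

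**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $N\ge1/\varepsilon$,*
$$
Q_1(N,\varepsilon)=\Theta\!\left(\frac{\log(1/\varepsilon)}{\varepsilon^2}\right),\qquad
Q_2(N,\varepsilon)=\Theta\!\left(\frac{\log(1/\varepsilon)+\log\log N}{\varepsilon^2}\right).
$$

The first part of the paper proves the upper bounds. We generate exact hard labels (Section 2) and build an estimator from them (Section 3). This answers Narayanan's question affirmatively.

The second part proves the lower bounds (Section 4). The factor $\log(1/\varepsilon)$ is necessary even for uniform $q$. For two unknown distributions, the costs $\varepsilon^{-2}$ and $\log\log N$ necessarily multiply.

Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants, and $a_+=\max\{a,0\}$. Proofs are in the appendices.

## 2 Hard labels from conditional samples

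In this section, we first show how to compare the unknown mass $p(x)$ with any number of our choice. We then use this comparison to generate hard labels, first for known $q$ and then for unknown $q$.

Costs are expressed through the following experiment. In a *duel* of $x$ under $p$, we draw $x'\sim p$. If $x'\ne x$, we query $\{x,x'\}$, and $x$ wins if it is returned. If $x'=x$, a fair coin decides. A duel takes at most two queries, and $x$ wins with probability
$$
c_p(x)=\mathbb E_{x'\sim p}\left[\frac{p(x)}{p(x)+p(x')}\right].
$$
A win certifies that $p(x)>0$.

> **Algorithm 1: $\mathrm{Weigh}_p(x,\alpha)$.** Repeat the following until a value is returned.
> 1. Form a set $A$ by including each element of $[N]$ independently with probability $\alpha$. Toss a fair coin.
> 2. On heads, draw $x'\sim p$ and query $A\cup\{x,x'\}$. If the answer is $x$, return $1$.
> 3. On tails, query $A\cup\{x\}$. If the answer belongs to $A$, return $0$.

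**Lemma 2.** *Let $p(x)>0$ and $\alpha\in(0,1]$. Then $\mathrm{Weigh}_p(x,\alpha)$ returns $1$ with probability exactly $p(x)/(p(x)+\alpha)$. It makes at most $4/c_p(x)$ queries in expectation.*

**Remark.** Comparing an element with a random set is an idea of Falahatgar et al. (2015), developed further by Adar et al. (2025). The mass $p(A)$ need not concentrate, so these works filter out heavy elements. In Algorithm 1, the extra sample $x'$ gives both branches the same unknown factor, which cancels. The loop is the two-coin algorithm of Gonçalves, Łatuszyński and Roberts (2017).

**Known reference distribution.** If $q$ is known, $\mathrm{Weigh}_p(x,q(x))$ is already a hard label of $x$.

**Unknown reference distribution.** Otherwise, we call $\mathrm{Weigh}_p(x,\alpha)$ and $\mathrm{Weigh}_q(x,\alpha)$ until their outputs differ, and return the former. This variant of von Neumann's trick is exact for every $\alpha$. It is efficient when $\alpha$ is a *scale* for $x$, meaning that $\alpha\in(0,1]$ and $1/4\le p(x)/\alpha\le2$. A scale can be found by noisy binary search.

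**Lemma 3.** *Let $p(x),q(x)>0$, and put $C(x)=1/c_p(x)+1/c_q(x)$.*

1. *If $q$ is known, or if a scale for $x$ is given, independent $\mathrm{Bernoulli}(\eta(x))$ labels can be generated with $O(C(x))$ expected queries each.*
2. *For every integer $m\ge2$ and $\delta\in(0,1/2)$, there is a search that makes $O(C(x)\log(m/\delta))$ expected queries. If $p(x)\ge2^{-m}$, it returns a scale for $x$ with probability at least $1-\delta$.*

## 3 Estimation from hard labels

Averaging $\varepsilon^{-2}$ hard labels for each of $\varepsilon^{-2}$ instances and plugging into (1) would use $\varepsilon^{-4}$ labels. In this section, we first reduce the expected number of labels per instance to $O(\log(1/\varepsilon))$. We then deal with instances whose labels are expensive.

**A single instance.** Let $\phi(z)=\min\{1,(1-z)/z\}$. Whenever $p(x),q(x)>0$,
$$
\min\{p(x),q(x)\}=p(x)\,\phi(\eta(x))=q(x)\,\phi(1-\eta(x)). \tag{2}
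$$
Recode $\mathrm{Bernoulli}(z)$ labels as $\pm1$, so that their mean is $\mu=2z-1$ and $\phi(z)=1-\mu_+/z$. The next algorithm looks for evidence that $\mu>0$ at finer and finer resolutions, and reaches the fine ones only rarely. Every step uses fresh labels.

> **Algorithm 2: estimating $\phi(z)$, with an integer parameter $J\ge1$.**
> 1. Draw an integer $I\ge0$ with $\mathbb P(I\ge j)=4^{-j}$.
> 2. For $j=0,\dots,\min\{I,J\}$, run *test $j$*, stopping at the first test that passes. Test $j$ draws labels one at a time, with partial sums $S_t$. It fails as soon as $S_t<2^{-j}t-2^j$, and passes if it survives $160J4^j$ steps.
> 3. If test $j$ passed, let $U$ be the sum of $4^j$ labels. If no test passed, let $U=0$.
> 4. Draw labels until a $+1$ appears or $J$ labels have been drawn. Let $H$ be the number drawn.
> 5. Return $V=1-UH$.

**Lemma 4.** *For every $z\in(0,1)$, Algorithm 2 uses $O(J)$ labels in expectation and satisfies*
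$$
|\mathbb E V-\phi(z)|\le6\cdot2^{-J},\qquad \mathbb E V^2\lesssim1 .
$$

Spending many queries on few instances, and few on many, is the principle behind Narayanan's estimator for uniform $q$. Step 1 implements it by random truncation (Rhee and Glynn, 2015). The tests are sequential so that high confidence is paid for at only $O(1)$ resolutions in expectation.

**Expensive instances.** The mean of $C(x)$ need not be bounded. We therefore use duels to gauge the cost of an instance, keep expensive instances with small probability, and reweight them. Given $x$, let $G_p$ and $G_q$ be the numbers of independent duels under $p$ and under $q$ until $x$ first wins. These numbers may be infinite.

> **Algorithm 3: generating $Z_p$, with integer parameters $M,J\ge 1$.**
> 1. Draw $x\sim p$.
> 2. Check whether $G_q\le G_p\le M$. If not, return $0$. Playing the duels under $p$ first, this takes at most $2\min\{G_p,M\}$ duels.
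> 3. With probability $1-G_p^{-1/2}$, return $0$.
> 4. Run Algorithm 2 on hard labels of $x$ from Lemma 3, first searching for a scale if $q$ is unknown. Return $\sqrt{G_p}\,V$.

Define $Z_q$ by exchanging $p$ and $q$, except that step 2 requires $G_p<G_q\le M$. Its labels have mean $1-\eta(x)$. When $q$ is known, we obtain them by flipping $\mathrm{Weigh}_p(x,q(x))$, and we simulate all queries to $q$ ourselves.

Our estimate of $\mathrm{TV}(p,q)$ is one minus the average of $n$ independent copies of $Z_p+Z_q$.

**Theorem 5.** *For all $N\ge3$ and $\varepsilon\in(0,1/2)$,*
$$
Q_1(N,\varepsilon)\lesssim\frac{\log(1/\varepsilon)}{\varepsilon^2},\qquad
Q_2(N,\varepsilon)\lesssim\frac{\log(1/\varepsilon)+\log\log N}{\varepsilon^2}.
$$

## 4 Lower bounds

Our estimator pays $\log(1/\varepsilon)$ for the resolutions in Algorithm 2, and $\log\log N$ for a separate search at each instance. In this section, we show that neither cost can be avoided.

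**Dependence on the accuracy.** The first construction places soft labels at many different distances from $1/2$. Let
$$
\kappa=40\varepsilon,\qquad L=\left\lfloor\tfrac14\log_2(1/\varepsilon)\right\rfloor,\qquad \delta_l=2^l\kappa\quad(l=1,\dots,L).
$$
For $s\in[0,1]$, let $\pi_s$ be the symmetric law on $\{0,\pm\delta_1,\dots,\pm\delta_L\}$ that gives the pair $\{\pm\delta_l\}$ probability
$$
\pi_{s,l}=\frac{1+s2^{-l}}{4L}. \tag{3}
$$
The remaining probability $\pi_{s,0}\ge1/2$ is at zero. Draw $\mu_1,\dots,\mu_N$ independently from $\pi_s$, and let $p(x)$ be proportional to $w_x=1+\mu_x$.

Moving from $s=0$ to $s=1$ changes the distance to the uniform distribution by about $5\varepsilon$. We show that $T$ queries carry Fisher information only $O(T\varepsilon^2/L)$ about $s$. The reason is that, at any moment, further observation of an element is informative about only $O(1)$ of the $L$ resolutions.

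**Theorem 6.** *For all sufficiently small $\varepsilon$ and all $N\ge1/\varepsilon$, estimating the distance to the uniform distribution requires $\Omega(\varepsilon^{-2}\log(1/\varepsilon))$ queries.*

**Dependence on the domain size.** Let $K=\lfloor(\ln N)^{1/3}\rfloor$ and $\beta\in\{1/2,\ 1/2+40\varepsilon\}$. Each element independently receives a *mark* $(\ell,\sigma)$.

- The *level* $\ell$ equals $j$ with probability $K^{-j-2}$ for $j=1,\dots,K^2$. It equals $0$ with the remaining probability $\rho\ge1-2K^{-3}$. An element is *heavy* if $\ell\ge1$.
- A heavy element has $\sigma=-1,0,1$ with probabilities $\beta/2,\ 1-\beta,\ \beta/2$. All other elements have $\sigma=0$.

Let $p$ and $q$ be proportional to the weights
$$
w_p=K^{\ell},\qquad w_q=K^{\ell}(1+\sigma/2). \tag{4}
$$

Estimating the distance identifies $\beta$, which requires learning $\sigma$ for order $\varepsilon^{-2}$ heavy elements. We show that an algorithm must locate the level of each of them, at an average cost of $\Omega(\log K)$ queries.

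Geometrically spaced masses are standard in this model (Canonne et al., 2015; Acharya et al., 2018), as is the link to binary search (Chakraborty et al., 2024; Adar et al., 2025). The independent marks and the large mass at level $0$ are what let us force a separate search for each element.

**Theorem 7.** *For all sufficiently small $\varepsilon$ and all $N$ with $K\ge\varepsilon^{-50}$, we have $Q_2(N,\varepsilon)\gtrsim\varepsilon^{-2}\log\log N$.*

*Proof of Theorem 1.* The upper bounds are Theorem 5. Theorem 6 gives $Q_2\ge Q_1\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$. If $K<\varepsilon^{-50}$, then $\log\log N\lesssim\log(1/\varepsilon)$ and we are done. Otherwise, Theorem 7 supplies the remaining term. ∎

## 5 Conclusion

We determined the query complexity of estimating total variation distance from conditional samples, with one or with two unknown distributions. The upper bounds come from viewing the distance as an optimal BER and generating exact hard labels for the associated classification problem.

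Our results have some limitations. We count only queries, and Algorithm 1 uses large unstructured sets that a practical oracle may not accept. The lower bounds as stated do not cover $N<1/\varepsilon$. They concern additive estimation in the worst case, so a promise that the distance is small may reduce the cost. A natural next question is whether exact hard labels can be generated from more restricted query families.

## A Supplementary for Section 2

### A.1 Proof of Lemma 2

Let $W=\mathbb E_{A,x'}[1/p(A\cup\{x,x'\})]$. On heads, a round returns $1$ with probability $p(x)W$.

For a fixed $x'$, the law of $A$ given $x'\in A$ is the law of $A\cup\{x'\}$. Hence, on tails, a round returns $0$ with probability
$$
\sum_{x'}p(x')\,\mathbb E_A\left[\frac{\mathbb 1[x'\in A]}{p(A\cup\{x\})}\right]
=\alpha\sum_{x'}p(x')\,\mathbb E_A\left[\frac1{p(A\cup\{x,x'\})}\right]=\alpha W.
$$
The rounds are independent, so the output is $1$ with probability $p(x)/(p(x)+\alpha)$.

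Since $\mathbb E\,p(A)=\alpha$, Jensen's inequality over $A$ gives
$$
(p(x)+\alpha)W\ge\mathbb E_{x'}\left[\frac{p(x)+\alpha}{p(x)+\alpha+p(x')}\right]\ge c_p(x).
$$
Thus each round terminates with probability at least $c_p(x)/2$, and it uses at most two queries. ∎

### A.2 Proof of Lemma 3

We use the following result on the search problem of Karp and Kleinberg (2007).

**Lemma 8** (Gretta and Price, 2024). *Consider coins with unknown head probabilities $z_0\le\dots\le z_m$, where $z_0\le1/2\le z_m$. For $\delta\in(0,1/2)$, there is an algorithm using $O(\log(m/\delta))$ flips that, with probability at least $1-\delta$, finds $i$ such that $[z_i,z_{i+1}]$ intersects $[1/3,2/3]$.*

For known $q$, part 1 is Lemma 2 with $\alpha=q(x)$.

Given a scale $\alpha$, let $a=p(x)/(p(x)+\alpha)$ and $b=q(x)/(q(x)+\alpha)$. Conditional on the two calls disagreeing, the first returns $1$ with probability
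$$
\frac{a(1-b)}{a(1-b)+b(1-a)}=\frac{p(x)}{p(x)+q(x)}.
$$
They disagree with probability at least $\min\{a,1-a\}\ge1/5$. Lemma 2 then bounds the cost.

For part 2, apply Lemma 8 to the coins $\mathrm{Weigh}_p(x,2^{-i})$, $i=0,\dots,m$, and stop it if it exceeds its flip budget. Its hypotheses hold when $p(x)\ge2^{-m}$. On success, $z_i\le2/3$ and $z_{i+1}\ge1/3$, which means $1/4\le2^ip(x)\le2$. So $2^{-i}$ is a scale. Each flip costs at most $4/c_p(x)$ expected queries. ∎

## B Supplementary for Section 3

### B.1 Proof of Lemma 4

We first record two properties of test $j$, writing $\delta=2^{-j}$.

**(a)** *If $\mu\ge2\delta$, the test fails with probability at most $e^{-2}$.*

By Hoeffding's lemma, $\exp(-2\delta(S_t-\mu t)-2\delta^2t)$ is a nonnegative supermartingale starting at $1$. At a failure, $S_t-\mu t<-\delta t-1/\delta$, so the supermartingale exceeds $e^2$. The claim follows from Ville's maximal inequality.

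**(b)** *If $\mu\le\delta/2$, the test uses $O(4^j)$ labels in expectation and passes with probability at most $e^{-5J}$.*

For $t\ge4/\delta^2$, surviving step $t$ requires $S_t-\mu t\ge\delta t/4$. By Hoeffding's inequality, this has probability at most $e^{-\delta^2t/32}$. Summing over $t$ gives the first claim, and $t=160J4^j$ gives the second.

Now imagine running all tests $0,\dots,J$ independently of $I$. Let $D$ be the index of the first one that passes, with $D=J+1$ if none does. Since $\mathbb P(I\ge j)=4^{-j}$,
$$
\mathbb EU=\mu\,\mathbb P(D\le J),\qquad
\mathbb EU^2\le\sum_{j=0}^J\mathbb P(D=j)\,(1+4^j\mu^2). \tag{5}
$$
The algorithm runs test $j$ with probability $4^{-j}\mathbb P(D\ge j)$. Steps 3 and 4 together use at most $1+J$ labels in expectation.

**Case $\mu\le0$.** Here $\phi(z)=1$, and (b) applies to every test. Each test contributes $O(1)$ to the expected cost. By (5),
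$$
\mathbb EU^2\le3\cdot4^Je^{-5J}\le3\cdot16^{-J}.
$$
As $H\le J\le2^J$, we get $\mathbb E(UH)^2\le3\cdot4^{-J}$. Both moment bounds follow.

**Case $\mu>0$.** Let $j_0$ be the integer with $2\le2^{j_0}\mu<4$. By (a),
$$
\mathbb P(D\ge j)\le e^{-2(j-j_0)_+}\qquad(0\le j\le J+1).
$$
Together with (5) and $4<e^2$, this gives
$$
|\mathbb EU-\mu|\le\mu\,2^{j_0-J-1}\le2\cdot2^{-J},\qquad
\mathbb EU^2\le1+16\sum_{j\ge0}4^{j-j_0}e^{-2(j-j_0)_+}\lesssim1.
$$
The variable $H$ is independent of $U$ and has mean $(1-(1-z)^J)/z$. Since $z>1/2$, we have $\mathbb EH\le2$, $|\mathbb EH-1/z|\le2\cdot2^{-J}$ and $\mathbb EH^2\le6$. Hence $|\mathbb E[UH]-\mu/z|\le6\cdot2^{-J}$ and $\mathbb EV^2\lesssim1$.

It remains to bound the cost. Property (b) applies to the tests with $j\le j_0-3$, and each contributes $O(1)$. The other tests contribute at most
$$
160J\sum_{j\ge j_0-2}e^{-2(j-j_0)_+}\lesssim J. \qquad ∎
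$$

### B.2 Proof of Theorem 5

**Lemma 9.** *For $x\sim p$, we have $\mathbb P(G_p>t)\le2/(t+1)$ for all integers $t\ge0$, and $\mathbb E\sqrt{G_p}\le3$. Given $x$, Algorithm 3 reaches step 4 with probability at most*
$$
\min\{2c_p(x),\,c_q(x)\}\ \mathbb E\big[\sqrt{G_p}\mid x\big].
$$

*Proof.* Let $F(x)=p(\{x':p(x')\le p(x)\})$. Then $c_p(x)\ge F(x)/2$ and $\mathbb P(F(x)\le u)\le u$. So $c_p(x)$ stochastically dominates the uniform law on $[0,1/2]$. Given $x$, the variable $G_p$ is geometric with mean $1/c_p(x)$. Therefore
$$
\mathbb P(G_p>t)=\mathbb E(1-c_p(x))^t\le\frac2{t+1},\qquad
\mathbb E\sqrt{G_p}\le\mathbb E\,c_p(x)^{-1/2}\le2\sqrt2 .
$$

Now fix $x$. The probability of reaching step 4 is at most $\mathbb E[\mathbb 1[G_q\le G_p]\,G_p^{-1/2}]$. Since $\mathbb P(G_q\le k)\le kc_q(x)$, this is at most $c_q(x)\,\mathbb E\sqrt{G_p}$. Using $k^{-1/2}\le2(\sqrt k-\sqrt{k-1})$, it is also at most
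$$
\mathbb E\,G_p^{-1/2}=c_p(x)\sum_{k\ge1}\mathbb P(G_p\ge k)\,k^{-1/2}\le2c_p(x)\,\mathbb E\sqrt{G_p}. \qquad ∎
$$

Set $M=\lceil16/\varepsilon\rceil$, $J=\lceil\log_2(48/\varepsilon)\rceil$ and $n=\lceil C_0/\varepsilon^2\rceil$ for a large constant $C_0$. Step 4 is reached only if $x$ has won a duel under both distributions. Thus $p(x),q(x)>0$ there, and Lemma 3 applies.

**Searches.** If $q$ is unknown, use Lemma 3 with $\delta=1/(40n)$ and $m=\lceil\log_2(40nN)\rceil$. A sample has mass below $2^{-m}$ under its own distribution with probability at most $N2^{-m}\le\delta$. So, with probability at least $9/10$, all of the at most $2n$ searches succeed.

We analyze the idealized algorithm in which the output of any failed search is replaced by a correct scale. It agrees with the real algorithm with probability at least $9/10$.

**Bias.** The events $\{G_q\le G_p\le M\}$ and $\{G_p<G_q\le M\}$ partition $\{\max(G_p,G_q)\le M\}$. The weight in step 4 cancels the probability of surviving step 3. By (2) and Lemma 4, $\mathbb E[Z_p+Z_q]$ is therefore within $12\cdot2^{-J}\le\varepsilon/4$ of
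$$
\sum_x\min\{p(x),q(x)\}\ \mathbb P\big(\max(G_p,G_q)\le M\mid x\big).
$$
By (1) and Lemma 9, this sum differs from $1-\mathrm{TV}(p,q)$ by at most
$$
\mathbb P_{x\sim p}(G_p>M)+\mathbb P_{x\sim q}(G_q>M)\le\frac4{M+1}\le\frac\varepsilon4 .
$$

**Variance.** Lemmas 4 and 9 give $\mathbb EZ_p^2\lesssim\mathbb E[G_p^{-1/2}G_p]\lesssim1$, and likewise for $Z_q$. By Chebyshev's inequality, the estimate has error at most $\varepsilon$ with probability at least $9/10$ when $C_0$ is large enough.

**Queries.** Put $\Lambda=\log(1/\varepsilon)$ if $q$ is known, and $\Lambda=\log(1/\varepsilon)+\log\log N$ otherwise. Steps 1 and 2 use $O(\mathbb E\min\{G_p,M\})=O(\log M)$ expected queries.

Whether another label is requested is decided before that label is generated. So Lemmas 3 and 4 bound the expected cost of step 4, given $x$ and the earlier steps, by $O(\Lambda C(x))$. Multiplying by the probability in Lemma 9 and averaging over $x$ gives $O(\Lambda\,\mathbb E\sqrt{G_p})=O(\Lambda)$. The same holds for $Z_q$.

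The expected total is $O(n\Lambda)$. We halt at ten times this bound, which adds at most $1/10$ to the failure probability. The total failure probability is at most $3/10$. ∎

## C Supplementary for Section 4

Both proofs consider an algorithm making exactly $T$ queries. We condition on its internal randomness, since all bounds on transcripts below are uniform in it.

### C.1 Proof of Theorem 6

**Separation.** For small $\varepsilon$, we have $\delta_L\le40\varepsilon^{3/4}\le1/2$. With $\bar\mu=\frac1N\sum_x\mu_x$, the distance of $p$ from uniform equals
$$
\frac{1}{2N(1+\bar\mu)}\sum_x|\mu_x-\bar\mu|.
$$
By Chebyshev's inequality, with probability at least $0.99$ this is within $O(\delta_L/\sqrt N)=O(\varepsilon^{5/4})$ of $\frac12\mathbb E_{\pi_s}|\mu|$. By (3), the latter quantity increases by $\kappa/8=5\varepsilon$ from $s=0$ to $s=1$. An estimator therefore identifies $s\in\{0,1\}$ with probability at least $0.65$ in each case.

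**Factorization.** Along with the answer to a query $S$, we reveal an independent exponential variable $\tau$ of rate $w(S)=\sum_{x\in S}w_x$. This is the latent variable used for choice models by Caron and Doucet (2012). The joint density of answer $x$ and time $\tau$ is $w_xe^{-\tau w(S)}$.

Let $n_x$ be the number of times $x$ is returned, and let $t_x$ be the total time of the queries containing $x$. The likelihood of the augmented transcript $\mathcal T$ is
$$
\prod_x w_x^{n_x}e^{-w_xt_x}.
$$
In particular, $\mu_1,\dots,\mu_N$ are independent given $\mathcal T$. Moreover, the law of $\mathcal T$ given $|\mu_x|=\delta_l$ has density $R_l(n_x,t_x)$ relative to its law given $\mu_x=0$, where
$$
R_l(n,t)=\tfrac12(1+\delta_l)^ne^{-\delta_lt}+\tfrac12(1-\delta_l)^ne^{\delta_lt}.
$$

**Lemma 10.** *Fix $s$ and $x$. Let $\mathbb E_0$ denote expectation given $\mu_x=0$, and write $R_l=R_l(n_x,t_x)$. Then*
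$$
\sum_{l=1}^L\frac1{\delta_l^2}\,\mathbb E_0\left[\frac{(R_l-1)^2}{1+R_l}\right]\lesssim\mathbb E_0[n_x].
$$

*Proof.* Define
$$
f(n,t)=\sum_l\frac{\delta_l^{-2}}{1+R_l(n,t)},\qquad
\mathcal Af(n,t)=f(n+1,t)-f(n,t)+\partial_tf(n,t).
$$
Both $f$ and $\partial_tf$ are bounded. We have $(R-1)^2/(1+R)=R-3+4/(1+R)$ and $\mathbb E_0R_l=1$. So the left-hand side of the lemma equals $4(\mathbb E_0f(n_x,t_x)-f(0,0))$.

Condition on all weights, with $w_x=1$, and consider a query $S\ni x$ made when the counters of $x$ are $(n,t)$. The quantity $e^{-rw(S)}$ is both $\mathbb P(\tau>r)$ and the density of returning $x$ at time $r$. The expected change of $f$ during this query is thus
$$
\int_0^\infty e^{-rw(S)}\mathcal Af(n,t+r)\,dr\le(\sup\mathcal Af)\ \mathbb P(x\text{ is returned}).
$$
Queries not containing $x$ leave $f$ unchanged. Summing over queries, it suffices to prove $\sup\mathcal Af\lesssim1$.

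Fix $(n,t)$ and $l$. Write $\delta=\delta_l$, $R=R_l(n,t)$ and $u=n\,\mathrm{artanh}\,\delta-\delta t$. Then $R=(1-\delta^2)^{n/2}\cosh u$. With $d=\delta R\tanh u$, we have $R_l(n+1,t)=R+d$ and $\partial_tR=-d$. Since $|d|\le R/2$, the $l$-th term of $\mathcal Af$ is
$$
\frac{d^2}{\delta^2(1+R)^2(1+R+d)}\le2g_l,\qquad g_l=\tanh^2(u)\,\min\{R,1/R\}.
$$

Put $a=\delta|n-t|$ and $b=\delta^2n$. For $\delta\le1/2$, we have $0\le\mathrm{artanh}\,\delta-\delta\le\delta^2/4$ and $\delta^2\le-\ln(1-\delta^2)\le2\delta^2$. It follows that
$$
\big||u|-a\big|\le b/4,\qquad a-2b-\ln2\le\ln R\le a-b/4 .
$$
There are three cases.

- If $a\ge4b$, then $g_l\le4a^2e^{-a/2}$.
- If $b\ge8a$, then $g_l\le b^2e^{-b/8}$.
- Otherwise $1/4<b/a<8$, and we use $g_l\le1$.

When $l$ increases by one, $a$ doubles and $b$ quadruples. So the first two bounds sum to $O(1)$ over $l$, and the third case occurs at most five times. ∎

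**Fisher information.** Let $f_s$ be the density of $\mathcal T$ under the prior $\pi_s$, and let $\mathcal I(s)=\mathbb E(\partial_s\ln f_s)^2$. With $h(\mu)=\partial_s\ln\pi_s(\mu)$,
$$
\partial_s\ln f_s=\sum_xh_x,\qquad
h_x=\mathbb E[h(\mu_x)\mid\mathcal T]=\frac{\kappa}{4L\,D_x}\sum_l\frac{R_l(n_x,t_x)-1}{\delta_l}.
$$
Here
$$
D_x=\pi_{s,0}+\sum_l\pi_{s,l}R_l(n_x,t_x)\ge\frac1{4L}\sum_l\big(1+R_l(n_x,t_x)\big)
$$
is the density of the law of $\mathcal T$ relative to its law given $\mu_x=0$.

For $x\ne x'$, posterior independence gives $\mathbb E[h_xh_{x'}]=\mathbb E[h(\mu_x)h(\mu_{x'})]=0$. For the diagonal terms, the Cauchy–Schwarz inequality and Lemma 10 give
$$
\mathbb Eh_x^2=\mathbb E_0[D_xh_x^2]
\le\frac{\kappa^2}{4L}\sum_l\frac1{\delta_l^2}\,\mathbb E_0\left[\frac{(R_l-1)^2}{1+R_l}\right]
\lesssim\frac{\varepsilon^2}L\,\mathbb E_0[n_x].
$$
Since $\pi_{s,0}\ge1/2$, we have $\mathbb E_0[n_x]\le2\mathbb E[n_x]$. Also $\sum_xn_x=T$. Hence $\mathcal I(s)\lesssim T\varepsilon^2/L$, and
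$$
\mathrm{TV}(f_0,f_1)\le\frac12\int_0^1\mathbb E\,|\partial_s\ln f_s|\,ds\le\frac12\sup_s\sqrt{\mathcal I(s)}\lesssim\sqrt{T\varepsilon^2/L}.
$$
Identifying $s$ with probability $0.65$ requires this bound to be at least $0.3$. Thus $T\gtrsim L/\varepsilon^2$. ∎

### C.2 Proof of Theorem 7

Since $K\ge\varepsilon^{-50}$, we may assume that $K$ is large, and $o(1)$ refers to $K\to\infty$. If $T>K^{1/20}$, then $T\ge\varepsilon^{-2}K^{1/100}$ and the claim holds. So assume $T\le K^{1/20}$.

**Separation.** The averages of $w_p$, $w_q$ and $|w_p-w_q|$ over $[N]$ have means $1+\rho$, $1+\rho$ and $\beta/2$. Their variances are $O(K^{K^2}/N)=O(N^{-1/2})$. So, with probability $1-o(1)$, $\mathrm{TV}(p,q)$ is within $\varepsilon$ of $\beta/(4(1+\rho))$. The two possible values of this quantity differ by at least $5\varepsilon$. An estimator therefore identifies $\beta$ with probability at least $2/3-o(1)$.

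We now replace the real oracle by a simulated one, and then show that the simulation uses little information about $\beta$.

**The simulated oracle.** Divide the levels $1,\dots,K^2$ into $K$ *groups* of $K$ consecutive levels. An element is *fresh* until it is first returned, and *seen* afterwards. The simulation assigns its mark at that moment.

Consider a query $S$, and let "weight" mean $w_p$ or $w_q$ according to the distribution queried. We use the following notation.

- $F$ is the set of fresh elements of $S$.
- $v$ is the number of elements of $S$ that are fresh, or seen with level $0$.
- $\lambda=0$ if $v<\sqrt K$. Otherwise $\lambda$ is the integer with $K^{\lambda-1/2}\le v<K^{\lambda+1/2}$.
- A group is *low* if all its levels are below $\lambda$, and $g$ is the number of low groups.

*Rule 1.* If $S$ contains a seen element of level above $\lambda$, return the one of highest level. Let $Z$ be its weight.

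*Rule 2.* Otherwise, choose one of the following options with probability proportional to its mass.

- A seen element of $S$ of level $0$, with mass $1$.
- A seen heavy element of $S$ of level $\lambda$, with mass equal to its weight. Such an element is called *hit*, whether or not it is returned.
- An element of $F$ together with a mark whose level is $0$ or in a low group. The mass is the prior probability of the mark times its weight. The chosen element keeps this mark.

Under Rule 2 we have $v\ge1$. Each nonzero level contributes $K^{-2}$ to the mean weight, so the total mass is
$$
Z=(v-|F|)+|F|(\rho+g/K)+(\text{weight of the hit element, if any})\ge v/2. \tag{6}
$$
The simulation aborts if two seen heavy elements lie in the same group. After the last query, all fresh elements receive independent marks from the prior.

**Lemma 11.** *For either value of $\beta$, the sequences of answers given by the real and simulated oracles are within total variation distance $o(1)$.*

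*Proof.* We compare the probabilities of individual outcomes, as in the technique of Patarin (2008). An outcome consists of the answers $x_1,\dots,x_T$ and all $N$ marks. A subscript $t$ refers to query $t$.

Let $\Pi$ be the prior probability of the marks. The real probability of the outcome is $\Pi\prod_t w_t(x_t)/w_t(S_t)$. For an outcome that the simulation can produce without aborting, its simulated probability is $\Pi\prod_t w_t(x_t)/Z_t$. The ratio of the real to the simulated probability is therefore
$$
\prod_{t=1}^T\frac{Z_t}{w_t(S_t)}. \tag{7}
$$

Let $\gamma=K^{-1/10}$. We bound three bad events in the simulation.

*(B1) The simulation aborts.* By (6), a query assigns a mark in a given group with probability at most $2/K$. So this event has probability at most $2T^2/K$.

*(B2) For some $t<t'$, query $t'$ assigns a heavy mark of level at least $\lambda_t$ to an element of $F_t$.* Fix $t<t'$. A heavy mark of level exactly $\lambda_t$ has probability at most $2/K^2$. A higher level requires $\lambda_{t'}\ge\lambda_t+2$, and hence $v_{t'}\ge Kv_t$. The probability of assigning it within $F_t$ is then at most $v_t/Z_{t'}\le2/K$. So this event has probability at most $4T^2/K$.

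*(B3) For some $t$, the elements of $S_t$ that are never returned violate one of the conditions below.* Given the run, their marks are independent draws from the prior. We drop the subscript $t$.

- None has level above $\lambda$. This fails with probability at most $2vK^{-\lambda-3}\le2K^{-5/2}$.
- The heavy ones of level at most $\lambda$ outside the low groups have total weight at most $\gamma v$. These levels lie in a single group, so the mean is at most $v/K$. The condition fails with probability at most $1/(\gamma K)$.
- Those in low groups have total weight at most $|F|g/K+\gamma v$. Each such weight is at most $1.5v/\sqrt K$, and each element contributes mean $g/K\le1$. The variance is thus at most $1.5v^2/\sqrt K$. The condition fails with probability at most $1.5/(\gamma^2\sqrt K)$.

Since $T\le K^{1/20}$, the three events have total probability $o(1)$.

Suppose that none occurs. Consider the $v$ elements of $S$ that are fresh or seen with level $0$, together with the seen heavy elements of $S$ of level below $\lambda$. Their total weight is at most
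$$
v+|F|g/K+2\gamma v+1.5\,Tv/\sqrt K. \tag{8}
$$
The first term covers level $0$. The last covers the heavy elements among them that are returned at some time, all of which have level below $\lambda$ by (B2) and Rule 2.

Under Rule 2, the only other element of $S$ is the hit element, if any. Comparing (8) with (6) gives $w(S)\le Z+3\gamma v\le(1+6\gamma)Z$.

Under Rule 1, the returned element has some level $\ell>\lambda$, so $Z\ge K^\ell/2$. The other seen heavy elements of $S$ have lower levels and total weight at most $3TZ/K$. The quantity (8) is at most $3v\le6Z/\sqrt K$. Again $w(S)\le(1+6\gamma)Z$.

Thus the ratio (7) is at least $1-6\gamma T=1-o(1)$ outside an event of simulated probability $o(1)$. This proves the lemma. ∎

**Lemma 12.** *Let $r=\lceil(T\ln3+\ln100)/\ln K\rceil$. Except with probability $1/100$, the simulated answers can be generated from $r$ independent $\mathrm{Bernoulli}(\beta)$ variables, with no other knowledge of $\beta$.*

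*Proof.* We generate the mark of the $i$-th seen heavy element in stages.

1. Rule 2 chooses the element and its group. Each low group has mass $1/K$, regardless of $\beta$.
2. Its position $k_i$ within the group is uniform on $[K]$.
3. The bit $b_i=\mathbb 1[\sigma\ne0]$ is $\mathrm{Bernoulli}(\beta)$. This also holds for a query to $q$, because $\frac\beta2\cdot\frac12+\frac\beta2\cdot\frac32=\beta$.
4. Given $b_i=1$, the sign is positive with probability $1/2$ for a query to $p$, and $3/4$ for a query to $q$.

The variables $k_1,\dots,k_T,b_1,\dots,b_T$ can all be drawn independently in advance.

Until an abort, the seen heavy elements lie in distinct groups. Their order is therefore determined by their groups, and at most one of them lies in the group containing $\lambda$. So answering a query requires at most one three-way comparison ($<$, $=$, $>$) between some $k_i$ and a known number. The $i$-th element is hit only if this comparison gives equality.

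Fix all randomness except $k_1,\dots,k_T$. The run is then a ternary decision tree of depth at most $T$. A leaf with at least $r$ distinct hit elements determines $r$ of the $k_i$, so it has probability at most $K^{-r}$. Hence at least $r$ elements are hit with probability at most $3^TK^{-r}\le1/100$.

Finally, $b_i$ affects no answer before the $i$-th element is first hit. We may postpone drawing it until then, and no other step depends on $\beta$. ∎

By Lemmas 11 and 12, the estimator yields a test that identifies $\beta\in\{1/2,\ 1/2+40\varepsilon\}$ from $r$ coin flips with probability at least $0.6$. The Kullback–Leibler divergence per flip is $O(\varepsilon^2)$, so Pinsker's inequality gives $r\gtrsim\varepsilon^{-2}$. For sufficiently small $\varepsilon$, we conclude that
$$
T\ln3\ge(r-1)\ln K-\ln100\gtrsim\varepsilon^{-2}\log\log N. \qquad ∎
$$
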